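# Not Even a Forest! Irreducible Higher Rank Symmetric Spaces Have Unbounded Distortion in Products of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric first approach to representation learning replaces a hyperbolic embedding by a tree. We ask for which symmetric spaces of nonpositive curvature such a replacement exists, if any number of trees may be combined. Products of rank one spaces are known to embed in finite products of trees with bounded distortion. We prove that no other symmetric space of nonpositive curvature does.

Suppose the space has an irreducible factor of rank at least two, as the $3\times3$ positive definite matrices with the affine invariant metric do. Then the worst case distortion of its finite subsets of aspect ratio at most $\Lambda$ in sums of tree metrics, or equivalently in $L_1$, is $\Theta(\sqrt{\log\Lambda})$. Euclidean embeddings already achieve this rate. For Riemannian products of Euclidean, spherical and hyperbolic spaces, the lower bound is $\Omega((\log\Lambda)^{1/4})$, whatever the number, dimensions and curvatures of the factors. We also show that neither such a space nor $\mathrm{SL}_3(\mathbb Z)$ embeds quasi-isometrically in $L_1$ or in a finite product of Gromov hyperbolic spaces.

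## 1 Introduction

Choosing a geometry is one of the first decisions in representing data. For hierarchical data the usual choice is hyperbolic space. Sonthalia and Gilbert [1] argue that one should then learn a tree first and compute coordinates afterwards, using Sarkar's construction [2]. Their justification is geometric. Seen from far away, hyperbolic space is a tree, and $n$ of its points differ from a tree metric by an additive $O(\log n)$ [3].

Data that mixes hierarchies with grids has led to richer targets. One family consists of products of constant curvature spaces [4]. Another consists of matrix manifolds, such as positive definite matrices and Siegel spaces [5]. These contain Euclidean planes, so a single tree cannot model them. Several trees can model a plane, however. They can also model any product of hyperbolic spaces, with distortion independent of the number of points [6, 7, 8]. It is natural to hope that a matrix embedding is likewise a collection of trees.

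In this paper, we show that it is not, and we determine the order of the loss. Matrices of size $2\times2$ can be replaced by trees with bounded distortion. For $3\times3$ matrices, sums of arbitrarily many trees do no better in the worst case than a Euclidean embedding, up to a constant factor. Products of constant curvature spaces also incur unbounded distortion. More generally, a symmetric space of nonpositive curvature can be replaced by trees exactly when it has no irreducible factor of higher rank.

The closest earlier results concern more restricted maps or targets. Haettel [9] showed that higher rank lattices are not coarse median, and so are not quasi-isometric to CAT(0) cube complexes. This does not exclude embeddings. Fisher and Whyte [10] studied quasi-isometric embeddings between symmetric spaces of equal rank, whereas our targets have arbitrary rank. Bensaid and Nguyen [11] embedded products of trees in symmetric spaces, which is the opposite direction. Bourgain's theorem on binary trees [12] gives the rate $\sqrt{\log\Lambda}$ for Euclidean targets, but cannot apply to targets that contain trees. To our knowledge, it was not known whether $\mathrm{SL}_3(\mathbb R)/\mathrm{SO}(3)$ embeds quasi-isometrically in $L_1$, or even in a finite product of trees.

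Our strategy is to decompose the metric into cuts and show that most cuts are flat at most scales. It comes from Cheeger and Kleiner [13] and Lee and Raghavendra [14]. Naor and Young [15] obtained sharp $L_1$ distortion bounds for Heisenberg groups of dimension at least five. A Heisenberg group appears in our proof too, but those nonembedding theorems do not apply, because here the group is exponentially distorted. Indeed, the same group acts on the complex hyperbolic plane, which does embed in a product of trees. Our obstruction comes from the way five flat planes overlap.

Section 2 gives the definitions. Section 3 presents the main theorem and the geometric ideas behind it. Section 4 gives the large scale consequences. All proofs are in Appendix A.

## 2 Preliminaries

We study the following problem.

**Problem 1.** Given finitely many points of a symmetric space, how well can a combination of tree metrics approximate their distances?

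**Definition 1.** A pseudometric $\rho$ on a metric space $(Y,d)$ has *distortion* at most $K$ if $\sigma d\le\rho\le K\sigma d$ for some $\sigma>0$. The *aspect ratio* of a finite $Y$ is its largest distance divided by its smallest nonzero distance. A map $F$ is a *quasi-isometric embedding* if, for some $L$ and all $x,y$,
$$L^{-1}d(x,y)-L\le d(F(x),F(y))\le Ld(x,y)+L.$$

**Forest Metrics.** By a tree metric on a finite set $Y$ we mean the pseudometric induced by a map from $Y$ to a weighted tree. Steiner nodes are allowed.

**Definition 2.** A *forest metric* is a finite sum of tree metrics. A *product metric* with $m$ factors has the form $(\rho_1^2+\dots+\rho_m^2)^{1/2}$, where each $\rho_\ell$ is a forest metric.

Each edge of a tree defines a cut, and each cut is a tree with one edge. Hence the forest metrics are exactly the pseudometrics
$$\rho(x,y)=\sum_{S\subseteq Y}\mu_S\,|1_S(x)-1_S(y)|,\qquad \mu_S\ge0. \tag{2.1}$$
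These are also exactly the pseudometrics induced by maps to $L_1$ [16]. They include the expected distance in a random tree.

In a Euclidean, spherical or real hyperbolic space, the distance between two points is the measure of the set of hyperplanes separating them [16, 17]. So these spaces induce forest metrics, and their Riemannian products induce product metrics.

**Symmetric Spaces.** Throughout, $X$ is a simply connected Riemannian symmetric space of nonpositive curvature. It is a product of a Euclidean space and irreducible symmetric spaces of noncompact type. The *rank* of an irreducible factor is the largest dimension of a flat in it.

**Definition 3.** We say $X$ has a *higher rank factor* if one of its irreducible factors of noncompact type has rank at least two.

The main example is the space $\mathcal P_k$ of real positive definite $k\times k$ matrices, with
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F.$$
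It is the product of a line and $\mathrm{SL}_k(\mathbb R)/\mathrm{SO}(k)$, so it has a higher rank factor exactly when $k\ge3$. Siegel spaces of degree at least two are also examples. Products of hyperbolic spaces are not.

## 3 Forest Representation

Our answer to Problem 1 is the following.

**Theorem 1.** *Suppose $X$ has a higher rank factor. There are $c,C>0$, depending only on $X$, such that the following hold for every $\Lambda\ge2$.*

1. *There is a set $Y\subset X$, of aspect ratio at most $\Lambda$ and size at most $\exp(C\Lambda\log\Lambda)$, on which every forest metric has distortion at least $c\sqrt{\log\Lambda}$.*
2. *On the same set, every product metric, with any number of factors, has distortion at least $c(\log\Lambda)^{1/4}$.*
3. *Every finite $Y\subset X$ of aspect ratio at most $\Lambda$ has a Euclidean metric, and hence a forest metric, of distortion at most $C\sqrt{\log\Lambda}$.*

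Part 3 follows from known results. The lower bounds are the new part.

**Remark 1.** A product metric with $m$ factors is within a factor $\sqrt m$ of a forest metric. Thus, for each fixed $m$, the worst case distortion is again $\Theta(\sqrt{\log\Lambda})$. In terms of the number $n$ of points, parts 1 and 2 give $\Omega(\sqrt{\log\log n})$ and $\Omega((\log\log n)^{1/4})$.

The set $Y$ is a union of overlapping square grids, which we call sheets. The proof rests on two ideas. First, at most scales, the cuts of a forest metric meet each sheet almost in half-planes (Lemma 1). Second, five suitably overlapping sheets force the half-planes in the first and the last to agree (Lemma 2). Parts of those two sheets are far apart in $X$, and the cuts fail to separate them.

**Flatness of Cuts.** Let $R\ge2$ be an integer and let $Q=\{0,\dots,R-1\}^2$. For $S\subseteq Q$, define $g_S(y)=1_S(\lfloor y\rfloor)$ on $[0,R)^2$. Extend $g_S$ to the plane by repeated reflection in the sides of the square, so that it has period $2R$ in each coordinate.

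**Definition 4.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$. For measurable $g:\mathbb R^2\to\{0,1\}$, put
$$\beta(g;x,r)=\inf_P\ \mathbb E\,|g(x+r\xi)-1_P(\xi)|.$$
Here $P$ ranges over half-planes, among which we count $\emptyset$ and $\mathbb R^2$.

**Lemma 1.** *Let $\rho$ be a forest metric on $Q$, written as in (2.1), and let $E(x,r)=\sum_S\mu_S\,\beta(g_S;x,r)$. Then, for an absolute constant $C$,*
$$\int_1^\infty\!\!\int_{[0,R]^2}E(x,r)^2\,dx\,\frac{dr}{r^3}\ \le\ C\sum_{p,p'\in Q,\ |p-p'|=1}\rho(p,p')^2 .$$

This is in the spirit of Jones's estimate for rectifiable curves [18]. We prove it with the heat flow method of Bakry and Ledoux [19]. The use of Gaussian deficits to measure the distance to a half-space is due to Mossel and Neeman [20] and Eldan [21].

**Five Sheets.** Let $\mathbb D$ be the closed unit disk, and put
$$U_1=\{z_1\ge0\},\qquad U_2=\{z_2\ge0\},\qquad U_3=\{z_1+z_2\ge0\}.$$

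**Lemma 2.** *Let $g_0,\dots,g_4:\mathbb R^2\to\{0,1\}$ be measurable. Suppose that, within the disk $12\mathbb D$,*

- *$g_0=g_1$ and $g_2=g_3$ on $U_1$;*
- *$g_1=g_2$ and $g_3=g_4$ on $U_2$;*
- *$g_0=g_4$ on $U_3$.*

*Then $\int_{\mathbb D}|g_0-g_4|\le C\sum_{m=0}^4\beta(g_m;0,1)$ for an absolute constant $C$.*

To see why, suppose the five functions are indicators of half-planes. If the boundary line of $g_0$ crosses into $U_3$, then $g_4$ has the same boundary. Otherwise that line is almost parallel to the boundary of $U_3$. It then enters both $U_1$ and $U_2$, so it is passed from each function to the next.

**The Test Space.** We need such a configuration at every location and scale, and commutators provide them. Let $N$ be the group of triples $(a,b,c)$ of integer polynomials in $\tau$, with $\deg a,\deg b<R$ and $\deg c<2R$. The product is
$$(a,b,c)(a',b',c')=(a+a',\ b+b',\ c+c'+ab').$$
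Put $A_i=(\tau^i,0,0)$, $B_j=(0,\tau^j,0)$ and $Z_h=(0,0,\tau^h)$, for $0\le i,j<R$ and $0\le h<2R$. Then
$$A_iB_jA_i^{-1}B_j^{-1}=Z_{i+j}. \tag{3.1}$$

For $p\in Q$, define the subgroup
$$N_p=\{(a,b,c):\ \deg a\le p_1,\ \deg b\le p_2,\ \deg c\le p_1+p_2+1\}.$$
Write $[\omega,p]$ for the pair $(\omega N_p,p)$. The *sheet* of $\omega\in N$ is $\{[\omega,p]:p\in Q\}$. Sheets overlap as follows:
$$\begin{aligned}
[\omega A_i,p]&=[\omega,p] &&\text{if } p_1\ge i,\\
[\omega B_j,p]&=[\omega,p] &&\text{if } p_2\ge j,\\
[\omega Z_h,p]&=[\omega,p] &&\text{if } p_1+p_2\ge h-1.
\end{aligned}\tag{3.2}$$

We keep finitely many sheets. Let $\Omega\subset N$ consist of the triples in which the coefficients of $a$ and $b$ have absolute value at most $R$, and those of $c$ at most $R^2$. Define $\Omega^+$ in the same way, with bounds $R+1$ and $R^2+R+1$.

**Definition 5.** The *test space* is $V_R=\{[\omega,p]:\omega\in\Omega^+,\ p\in Q\}$. It has two kinds of distinguished pairs.

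1. An *edge* is a pair $[\omega,p],[\omega,p']$ with $\omega\in\Omega^+$ and $|p-p'|=1$.
2. A *deep pair* is a pair $[\omega,p],[\omega Z_h,p]$ with $\omega\in\Omega$ whose *depth* $D=h-p_1-p_2$ is at least $R^{1/4}$.

Counting coefficients gives $|V_R|\le\exp(O(R\log R))$. The next two statements show that forests must contract some deep pair, while $X$ need not.

**Proposition 1.** *There are absolute constants $R_0,C$ such that the following holds for $R\ge R_0$. Let $\rho$ be a pseudometric on $V_R$ that is at most $1$ on every edge and at least $\kappa D$ on every deep pair of depth $D$. If $\rho$ is a forest metric, then $\kappa\le C(\log R)^{-1/2}$. If $\rho$ is a product metric, then $\kappa\le C(\log R)^{-1/4}$.*

**Lemma 3.** *Suppose $X$ has a higher rank factor. There are $c_1,C_1>0$, depending only on $X$, such that for all large $R$ and every $\lambda\ge\log R$ there is a map $\iota:V_R\to X$ with the following properties.*

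1. *Edges are sent to pairs at distance at most $C_1\lambda$.*
2. *Deep pairs of depth $D$ are sent to pairs at distance at least $c_1\lambda D$.*
3. *The image has aspect ratio at most $C_1R$.*

## 4 Large Scale Consequences

In Lemma 3, the scale $\lambda$ can grow while the number of points stays fixed. So working at a large scale, which brings a fixed number of hyperbolic points close to a tree, does not remove the obstruction. This gives a classification.

**Theorem 2.** *For a simply connected symmetric space $X$ of nonpositive curvature, the following are equivalent.*

1. *$X$ has no higher rank factor.*
2. *$X$ embeds with finite distortion in a finite product of $\mathbb R$-trees.*
3. *$X$ embeds quasi-isometrically in a finite product of Gromov hyperbolic spaces.*
4. *$X$ embeds quasi-isometrically in $L_1$.*

The obstruction also passes to lattices, including those that are not cocompact.

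**Theorem 3.** *Let $\Gamma$ be a lattice in a connected simple Lie group with finite center and real rank at least two, such as $\mathrm{SL}_k(\mathbb Z)$ for $k\ge3$. With a word metric, $\Gamma$ has no quasi-isometric embedding in $L_1$ or in a finite product of Gromov hyperbolic spaces.*

No equivariance is assumed. The edge path metric of a CAT(0) cube complex is an $L_1$ metric, and mapping class groups of finite type surfaces embed quasi-isometrically in finite products of hyperbolic spaces [22]. Hence these targets are excluded as well.

**What Remains Open.** We do not know whether the exponent $1/4$ can be raised to $1/2$ when the number of factors is unbounded. Our bound for forests is sharp in the aspect ratio, but we do not prove that it is sharp in the number of points.

## 5 Broader Impact

These results bear on the choice of model. A six dimensional matrix manifold contains data sets that products of constant curvature spaces cannot reproduce with uniformly bounded distortion, however many parameters they use. A metric first method with such a guarantee for matrix manifolds therefore needs a combinatorial object other than a forest.

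The bounds concern worst case distortion and grow slowly. They make no prediction about average distortion or about any particular benchmark.

## References

[1] R. Sonthalia and A. C. Gilbert. Tree! I am no Tree! I am a low dimensional hyperbolic embedding. NeurIPS, 2020.

[2] R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. Graph Drawing, 2011.

[3] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, 1987.

[4] A. Gu, F. Sala, B. Gunel and C. Ré. Learning mixed-curvature representations in product spaces. ICLR, 2019.

[5] F. López, B. Pozzetti, S. Trettel, M. Strube and A. Wienhard. Symmetric spaces for graph embeddings: a Finsler-Riemannian approach. ICML, 2021.

[6] M. Bonk and O. Schramm. Embeddings of Gromov hyperbolic spaces. *Geom. Funct. Anal.*, 2000.

[7] S. Buyalo and V. Schroeder. Embedding of hyperbolic spaces in the product of trees. *Geom. Dedicata*, 2005.

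[8] A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[9] T. Haettel. Higher rank lattices are not coarse median. *Algebr. Geom. Topol.*, 2016.

[10] D. Fisher and K. Whyte. Quasi-isometric embeddings of symmetric spaces. *Geom. Topol.*, 2018.

[11] O. Bensaid and T. Nguyen. Embedding products of trees into higher rank. arXiv:2405.02226.

[12] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.

[13] J. Cheeger and B. Kleiner. Metric differentiation, monotonicity and maps to $L^1$. *Invent. Math.*, 2010.

[14] J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. *Discrete Comput. Geom.*, 2010.

[15] A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Ann. of Math.*, 2018.

[16] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

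[17] G. Robertson. Crofton formulae and geodesic distance in hyperbolic spaces. *J. Lie Theory*, 1998.

[18] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.

[19] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[20] E. Mossel and J. Neeman. Robust dimension free isoperimetry in Gaussian space. *Ann. Probab.*, 2015.

[21] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.

[22] M. Bestvina, K. Bromberg and K. Fujiwara. Constructing group actions on quasi-trees and applications to mapping class groups. *Publ. Math. IHÉS*, 2015.

[23] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

[24] A. W. Knapp. *Lie Groups Beyond an Introduction*. Birkhäuser, 2002.

[25] U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.*, 2005.

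[26] J. Ding, J. R. Lee and Y. Peres. Markov type and threshold embeddings. *Geom. Funct. Anal.*, 2013.

[27] A. Lubotzky, S. Mozes and M. S. Raghunathan. The word and Riemannian metrics on lattices of semisimple groups. *Publ. Math. IHÉS*, 2000.

## A Proofs

Unnamed positive constants $c,C$ may change from line to line. They are absolute in A.1 and may depend on $X$ afterwards.

### A.1 Cut Proofs

**Proof of Lemma 1.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The cuts $\emptyset$ and $Q$ contribute nothing, so we discard them. Fix another cut $S$, write $g=g_S$, and define for $t>0$
$$u(x,t)=\mathbb E\,g(x+\sqrt t\,\xi),\qquad v=\Phi^{-1}(u),\qquad I=\varphi(v).$$
Also put
$$M=\big|\mathbb E[g(x+\sqrt t\,\xi)\,\xi]\big|=\sqrt t\,|\nabla u|,\qquad \eta=I-M.$$

**Step 1: $\eta$ controls flatness.** We claim that $\eta\ge0$ and
$$\beta(g;x,\sqrt t)\le7\sqrt{I\eta}. \tag{A.1}$$
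Choose a unit vector $\theta$ with $\mathbb E[g(x+\sqrt t\,\xi)\xi]=M\theta$, and let $P=\{z:\langle z,\theta\rangle+v\ge0\}$. Then $\mathbb E1_P(\xi)=u$ and $\mathbb E[1_P(\xi)\langle\xi,\theta\rangle]=I$. Writing $g$ for $g(x+\sqrt t\,\xi)$, we get
$$\eta=\mathbb E\big[(1_P(\xi)-g)(\langle\xi,\theta\rangle+v)\big]=\mathbb E\big[\,|1_P(\xi)-g|\;|\langle\xi,\theta\rangle+v|\,\big]\ge0.$$
If $\eta=0$, then $\beta=0$. Otherwise put $\sigma=\sqrt{\eta/I}$.

Suppose $\sigma\le1/(1+|v|)$. On $[-v-\sigma,-v+\sigma]$ the normal density is at most $Ie^{|v|\sigma}\le3I$. Hence
$$\beta\le\Pr\big(|\langle\xi,\theta\rangle+v|\le\sigma\big)+\eta/\sigma\le7\sigma I.$$
Suppose instead $\sigma>1/(1+|v|)$. Using $\emptyset$ or $\mathbb R^2$, and the Gaussian tail bound,
$$\beta\le\min(u,1-u)\le\frac{2\varphi(v)}{1+|v|}\le2\sigma I.$$
This proves (A.1).

**Step 2: summing over scales.** The function $J=\varphi\circ\Phi^{-1}$ satisfies $J''=-1/J$. Since $\partial_tu=\frac12\Delta u$ and $I=J(u)$, we have $(\partial_t-\frac12\Delta)I=M^2/(2tI)$. Therefore
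$$\Big(\partial_t-\tfrac12\Delta\Big)\frac I{\sqrt t}=\frac{M^2-I^2}{2t^{3/2}I}\le-\frac{\eta}{2t^{3/2}}. \tag{A.2}$$
Now restore the index $S$, and put
$$w=t^{-1/2}\sum_S\mu_SI_S,\qquad H=\sum_S\mu_S\eta_S.$$
By (A.1) and Cauchy–Schwarz, $E(x,\sqrt t)^2\le49\sqrt t\,wH$.

The function $w$ is smooth and nonnegative on the torus $\mathbb T=\mathbb R^2/(2R\mathbb Z)^2$. By (A.2) and integration by parts,
$$\frac d{dt}\int_{\mathbb T}w^2\le-\int_{\mathbb T}|\nabla w|^2-t^{-3/2}\int_{\mathbb T}wH\le-\frac1{49t^2}\int_{\mathbb T}E(x,\sqrt t)^2\,dx.$$
Integrating over $t\ge1$ and substituting $t=r^2$ gives
$$\int_1^\infty\!\!\int_{\mathbb T}E(x,r)^2\,dx\,\frac{dr}{r^3}\le\frac{49}2\int_{\mathbb T}w(x,1)^2\,dx. \tag{A.3}$$

**Step 3: the initial scale.** The Gaussian isoperimetric inequality [23] says that a set of Gaussian measure $u$ has Gaussian perimeter at least $\varphi(\Phi^{-1}(u))$.

For each side $e$ of the unit square tiling of the plane, let $k_e(x)$ be the integral along $e$ of the standard Gaussian density centered at $x$. Then $\int_{\mathbb R^2}k_e=1$, and
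$$\sum_ek_e(x)=\sum_{j\in\mathbb Z}\big(\varphi(j-x_1)+\varphi(j-x_2)\big)\le3.$$
Let $\rho_e$ be the total weight of the cuts $S$ for which $g_S$ jumps across $e$. Applying isoperimetry to each cut gives $w(x,1)\le\sum_e\rho_ek_e(x)$. Thus $w(x,1)^2\le3\sum_e\rho_e^2k_e(x)$.

It follows that $\int_{\mathbb T}w(x,1)^2\,dx$ is at most three times the sum of $\rho_e^2$ over one period. In one period, each adjacent pair $p,p'\in Q$ gives four sides with $\rho_e=\rho(p,p')$. The remaining sides lie on reflection lines and have $\rho_e=0$. Together with (A.3), this proves the lemma. ∎

**Proof of Lemma 2.** Write $W=12\mathbb D$, and write $|\cdot|$ for area. We first show the following. If $K\subset W$ is a unit disk centered on the boundary line of a half-plane $P$, then every half-plane $P'$ satisfies
$$|(P\triangle P')\cap W|\le C\,|(P\triangle P')\cap K|. \tag{A.4}$$
Take the center of $K$ as the origin, so that $W\subset24K$. Put $\epsilon'=|(P\triangle P')\cap K|$. The area of $P'\cap K$ is within $\epsilon'$ of $\pi/2$.

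If $P'$ has no boundary point within distance $1/2$ of the origin, then $\epsilon'\ge1/2$ and (A.4) is immediate. Otherwise its boundary is at a distance $b\le1/2$ from the origin, and the area comparison gives $b\le\epsilon'$. Let $P''$ be the translate of $P'$ whose boundary passes through the origin. Then $|(P'\triangle P'')\cap24K|\le48b$. Since $P\triangle P''$ is a cone,
$$|(P\triangle P'')\cap24K|=24^2\,|(P\triangle P'')\cap K|\le24^2(\epsilon'+2b).$$
This proves (A.4).

Return to the original coordinates. Let $P_0,\dots,P_4$ be any half-planes, and put
$$\epsilon=\sum_{m=0}^4\int_W|g_m-1_{P_m}|.$$
The Gaussian density is bounded below on $W$. So it suffices to prove $|(P_0\triangle P_4)\cap\mathbb D|\le C\epsilon$, and then take the infimum over the $P_m$. Note that on any subset of $W$ where $g_m=g_{m'}$, the set $P_m\triangle P_{m'}$ has area at most $\epsilon$.

**Case 1:** Neither $\partial P_0$ nor $\partial P_4$ meets $\mathbb D$. Then $P_0\triangle P_4$ either contains $\mathbb D$ or misses it. Since $U_3$ contains half of $\mathbb D$, the area in question is at most $2\epsilon$.

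In the remaining cases, we may assume that $\partial P_0$ contains a point $y\in\mathbb D$. Indeed, reversing the order of the five functions and exchanging the coordinates preserves the hypotheses. Let $\theta$ be a unit vector along $\partial P_0$. The unit disks centered at $y\pm10\theta$ lie in $W$.

**Case 2:** $|\theta_1+\theta_2|\ge1/2$. One of the two centers has coordinate sum at least $5-\sqrt2>\sqrt2$. Its disk therefore lies in $U_3$, and (A.4) applied to $P_0,P_4$ gives the bound.

**Case 3:** $|\theta_1+\theta_2|<1/2$. Then $|\theta_1-\theta_2|>\sqrt7/2$, so $|\theta_1|,|\theta_2|>2/5$. Hence one of the two disks lies in $U_1$, and one lies in $U_2$.

Put $a_m=|(P_0\triangle P_m)\cap W|$. For each $m\le3$, we have $g_m=g_{m+1}$ on one of these disks. Applying (A.4) to $P_0,P_{m+1}$ on that disk gives $a_{m+1}\le C(a_m+\epsilon)$. Since $a_0=0$, we get $a_4\le C\epsilon$. ∎

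**Proof of Proposition 1.** Write $\rho^2=\sum_\ell\rho_\ell^2$, where $\rho_\ell$ has cut weights $\mu_{\ell,S}$ for $S\subseteq V_R$. In the forest case there is one index $\ell$.

We may assume $1/\log R\le\kappa\le1$. Smaller values already satisfy the conclusion. A larger value can be replaced by $1$, which the conclusion rules out for large $R$.

For $\omega\in\Omega^+$, let $g_{S,\omega}$ be the planar function associated with the cut $\{p:[\omega,p]\in S\}$ of $Q$. Put
$$E_{\ell,\omega}(x,r)=\sum_S\mu_{\ell,S}\,\beta(g_{S,\omega};x,r).$$
Apply Lemma 1 to each $\rho_\ell$ on the sheet of $\omega$, and sum over $\ell$. Since $\rho\le1$ on edges,
$$\int_1^\infty\!\!\int_{[0,R]^2}\sum_\ell E_{\ell,\omega}(x,r)^2\,dx\,\frac{dr}{r^3}\le CR^2. \tag{A.5}$$

**Step 1: five sheets at each location.** Fix
$$x\in[R/4,3R/4]^2,\qquad r\in[\sqrt R,R/100],\qquad\omega\in\Omega.$$
Let $(i,j)=\lfloor x\rfloor$, and define
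$$\omega_0=\omega,\quad\omega_1=\omega_0A_i,\quad\omega_2=\omega_1B_j,\quad\omega_3=\omega_2A_i^{-1},\quad\omega_4=\omega_3B_j^{-1}.$$
By (3.1), $\omega_4=\omega Z_{i+j}$. Compared with $\omega$, each $\omega_m$ changes the coefficients of $a$ and $b$ by at most $1$, and those of $c$ by at most $R+1$. Hence $\omega_m\in\Omega^+$.

The disk $x+12r\mathbb D$ lies in $[0,R)^2$. For $z\in12\mathbb D$, put $p(z)=\lfloor x+rz\rfloor$. Then $p_1\ge i$ on $U_1$, $p_2\ge j$ on $U_2$, and $p_1+p_2\ge i+j-1$ on $U_3$. By (3.2), the functions $z\mapsto g_{S,\omega_m}(x+rz)$ satisfy the hypotheses of Lemma 2, for every $S$.

Define a vector $f(z)$ with nonnegative coordinates
$$f_\ell(z)=\rho_\ell\big([\omega_0,p(z)],[\omega_4,p(z)]\big).$$
Summing Lemma 2 over cuts gives $\int_{\mathbb D}f_\ell\le C\sum_mE_{\ell,\omega_m}(x,r)$. Therefore
$$\Big\|\int_{\mathbb D}f\Big\|_2^2\le C\sum_{m=0}^4\sum_\ell E_{\ell,\omega_m}(x,r)^2. \tag{A.6}$$

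**Step 2: deep pairs make the left side large.** Let $K\subset\mathbb D$ be the disk of radius $1/4$ centered at $(-1/2,-1/2)$. For $z\in K$ we have $z_1+z_2\le-3/5$. So, for large $R$,
$$i+j-p_1(z)-p_2(z)\ge3r/5-2\ge r/2\ge R^{1/4}.$$
The pair defining $f(z)$ is thus deep, and $\|f(z)\|_2\ge\kappa r/2$ on $K$.

In the forest case, $f$ is a nonnegative scalar function. The left side of (A.6) is then at least $c\kappa^2r^2$.

In the product case, the triangle inequality and the bound on edges give
$$\|f(z)-f(z')\|_2\le2\|p(z)-p(z')\|_1\le3r|z-z'|+4.$$
Suppose $z\in K$ and $|z-z'|\le\kappa/24$. Then $z'\in\mathbb D$. For large $R$ we have $\kappa r\ge32$, so the last bound is at most $\kappa r/4$. Hence $\langle f(z),f(z')\rangle\ge\kappa^2r^2/8$. All other inner products are nonnegative, so
$$\Big\|\int_{\mathbb D}f\Big\|_2^2=\int_{\mathbb D}\!\int_{\mathbb D}\langle f(z),f(z')\rangle\,dz\,dz'\ge c\kappa^4r^2.$$

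Thus the left side of (A.6) is at least $c\kappa^qr^2$, where $q=2$ for forests and $q=4$ for products.

**Step 3: averaging.** For fixed $x$, each map $\omega\mapsto\omega_m$ is an injection from $\Omega$ to $\Omega^+$. Summing (A.6) over $\omega\in\Omega$ gives
$$c\kappa^qr^2|\Omega|\le\sum_{\omega\in\Omega^+}\sum_\ell E_{\ell,\omega}(x,r)^2.$$
Integrate against $dx\,dr/r^3$ over the ranges in Step 1, and use (A.5). For large $R$ this yields $\kappa^q\log R\le C|\Omega^+|/|\Omega|$. Finally,
$$\frac{|\Omega^+|}{|\Omega|}=\Big(1+\frac2{2R+1}\Big)^{2R}\Big(1+\frac{2R+2}{2R^2+1}\Big)^{2R}\le e^5.$$
Hence $\kappa^q\le C/\log R$. ∎

### A.2 Symmetric Space Proofs

**Proof of Lemma 3.** A factor embeds isometrically, so we may assume that $X$ is irreducible of rank at least two. Let $G$ be the identity component of its isometry group. Fix $o\in X$, and write $|g|=d(o,go)$. We use the restricted root decomposition of the Lie algebra $\mathfrak g$ with respect to a Cartan subspace $\mathfrak a$ at $o$ [24].

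**Step 1: a Heisenberg subgroup.** Order the roots lexicographically and let $\gamma$ be the largest. For every positive root $\alpha$, the sum $\gamma+\alpha$ is not a root, and hence $\langle\gamma,\alpha\rangle\ge0$.

The root system is irreducible of rank at least two. So some root $\alpha_1$, not proportional to $\gamma$, has $\langle\alpha_1,\gamma\rangle>0$. This root must be positive. Then $\alpha_2=\gamma-\alpha_1$ is also a positive root, and $\alpha_1,\alpha_2$ are linearly independent.

Choose nonzero $E_1\in\mathfrak g_{\alpha_1}$ and $E_3\in\mathfrak g_\gamma$. For the $\mathfrak{sl}_2$-triple associated with $E_1$, the vector $E_3$ has positive weight. It therefore lies in the image of $\operatorname{ad}E_1$. Taking root components gives $E_2\in\mathfrak g_{\alpha_2}$ with $[E_1,E_2]=E_3$. By maximality of $\gamma$, the vector $E_3$ commutes with $E_1$ and $E_2$. Thus
$$\nu(a,b,c)=\exp(bE_2)\exp(aE_1)\exp(cE_3)$$
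is a homomorphism from real triples, with the product of Section 3, to $G$. For $\mathrm{SL}_3(\mathbb R)$ one can take the upper unitriangular matrices.

Choose $H_1,H_2\in\mathfrak a$ with $\alpha_i(H_j)=\delta_{ij}$. For $g=\exp(s_1H_1+s_2H_2)$ we have
$$g^{-1}\nu(a,b,c)\,g=\nu(e^{-s_1}a,\ e^{-s_2}b,\ e^{-s_1-s_2}c). \tag{A.7}$$

**Step 2: two distance estimates.** By (A.7), each of the three factors of $\nu(a,b,c)$ is conjugate to a bounded element by an element of logarithmic length. Hence
$$|\nu(a,b,c)|\le C\log(2+|a|+|b|+|c|). \tag{A.8}$$
Equip $\mathfrak g$ with the inner product given by the Cartan involution at $o$. The Cartan decomposition of $G$ gives $\log\|\operatorname{Ad}g\|\le C|g|$. Also $\operatorname{Ad}(\exp sE_3)H_1=H_1-sE_3$. So there is $c_0>0$ with
$$|\nu(0,0,s)|\ge c_0\log s-C\qquad(s\ge1). \tag{A.9}$$

**Step 3: the map.** Put $T=e^\lambda$. Let $\omega(T)$ be the real triple obtained by evaluating $\omega$ at $\tau=T$. Evaluation is a homomorphism. For $\omega\in\Omega^+$ and $p\in Q$, define
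$$\Psi(\omega,p)=\nu(\omega(T))\,\exp\big(\lambda(p_1H_1+p_2H_2)\big)\,o.$$

Suppose $[\omega,p]=[\omega',p]$, with $\omega,\omega'\in\Omega^+$. Then
$$\omega^{-1}\omega'=(a'-a,\ b'-b,\ c'-c-a(b'-b))$$
belongs to $N_p$ and has coefficients of size $O(R^3)$. After evaluation at $T$ and conjugation as in (A.7), its three entries have sizes $O(R^4)$, $O(R^4)$ and $O(R^4T)$. By (A.8) and $\lambda\ge\log R$,
$$d(\Psi(\omega,p),\Psi(\omega',p))\le C\lambda.$$

Choose a representative $\omega\in\Omega^+$ for each point of $V_R$, and take a maximal $\lambda$-separated subset of the resulting points of $X$. Let $\iota$ send each point of $V_R$ to a point of this subset nearest to its image. Then, for all $\omega\in\Omega^+$ and $p\in Q$,
$$d(\iota[\omega,p],\Psi(\omega,p))\le C\lambda. \tag{A.10}$$

For adjacent $p,p'$, the points $\Psi(\omega,p)$ and $\Psi(\omega,p')$ are at distance $O(\lambda)$. With (A.10), this proves property 1.

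For a deep pair of depth $D$, (A.7) and (A.9) give
$$d(\Psi(\omega,p),\Psi(\omega Z_h,p))=|\nu(0,0,T^D)|\ge c_0\lambda D-C.$$
Since $D\ge R^{1/4}$, the error in (A.10) is absorbed when $R$ is large. This proves property 2.

Finally, the entries of $\omega(T)$ are $O(R^3T^{2R})$. By (A.8), the image lies within $O(\lambda R)$ of $o$. It is $\lambda$-separated, which proves property 3. ∎

**Proof of Theorem 1.** For bounded $\Lambda$, parts 1 and 2 hold with any two point set, after decreasing $c$. For large $\Lambda$, take $R=\lfloor\Lambda/C_1\rfloor$, $\lambda=\log R$ and $Y=\iota(V_R)$. This set has the required size and aspect ratio.

Let $\rho$ be a forest or product metric on $Y$ of distortion $K$, scaled so that $d/K\le\rho\le d$. Pull it back to $V_R$ and divide by $C_1\lambda$. By Lemma 3, the result satisfies the hypotheses of Proposition 1 with $\kappa=c_1/(C_1K)$. Parts 1 and 2 follow.

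For part 3, homogeneous Hadamard manifolds have finite Nagata dimension [25]. It follows [26, Section 3.3] that there is a constant $K_0$ with the following property. For every $r>0$, some $1$-Lipschitz map $F_r$ from $X$ to Hilbert space satisfies
$$d(x,y)\ge r\ \Longrightarrow\ \|F_r(x)-F_r(y)\|\ge r/K_0.$$
Let $r_0$ be the least nonzero distance in $Y$. The direct sum of the maps $F_{2^jr_0}$, for $0\le j\le\log_2\Lambda$, has distortion at most $2K_0\sqrt{1+\log_2\Lambda}$ on $Y$. ∎

### A.3 Large Scale Proofs

**Proof of Theorem 2.** A complete simply connected manifold with curvature between two negative constants embeds with finite distortion in a finite product of $\mathbb R$-trees [8]. This covers the rank one factors, and the Euclidean factor is a product of lines. So 1 implies 2. Trees are $0$-hyperbolic and embed isometrically in $L_1$, so 2 implies 3 and 4.

Now suppose $X$ has a higher rank factor and 3 or 4 holds, with constant $L$. In case 3, we may give the product the sum metric. Fix a large $R$, and compose the embedding with the map $\iota$ of Lemma 3.

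In case 4, this induces a forest metric on $V_R$. In case 3, we apply to each factor Gromov's theorem [3] that $n$ points of a $\delta$-hyperbolic space are within an additive $O(\delta\log n)$ of a tree metric. In both cases we obtain a forest metric $\rho$ on $V_R$ with
$$L^{-1}d(\iota v,\iota v')-b\le\rho(v,v')\le L\,d(\iota v,\iota v')+b. \tag{A.11}$$
Here $L$ is independent of $R$ and $\lambda$, and $b$ is independent of $\lambda$.

For large $\lambda$, the metric $\rho/(2LC_1\lambda)$ satisfies the hypotheses of Proposition 1 with $\kappa=c_1/(4L^2C_1)$. This value does not depend on $R$, which is a contradiction once $R$ is large. ∎

**Proof of Theorem 3.** Let $G$ be the Lie group and $X$ its symmetric space, with base point $o$. Then $X$ is irreducible of rank at least two. By Lubotzky, Mozes and Raghunathan [27], the orbit map $\Gamma\to X$ is a quasi-isometric embedding.

Fix $R$, and choose $\Gamma g$ at random from the invariant probability measure on $\Gamma\backslash G$. By right invariance, the law of $d(gx,\Gamma o)$ is the same for every $x\in X$. Hence there is a number $b_R$ such that
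$$\Pr\big(d(gx,\Gamma o)>b_R\big)<1/|V_R|\qquad\text{for all }x\in X.$$
By a union bound, for every $\lambda\ge\log R$ some $g\in G$ moves all of $\iota(V_R)$ to within $b_R$ of $\Gamma o$.

Choosing nearby orbit points gives a map $V_R\to\Gamma$. If $\Gamma$ had an embedding of either kind, composing the two maps would yield (A.11) as before. Again $L$ would be independent of $R$ and $\lambda$, and $b$ would be independent of $\lambda$. This contradicts Proposition 1 for large $R$. ∎
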